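# Tight log log R Bounds for Online Vehicle Routing in a Changing Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online vehicle routing problem posed in Godwin's 2011 dissertation, $m$ tasks are assigned to $R$ uncapacitated vehicles in every round. The positions of all tasks and vehicles are then revealed, and each vehicle pays for a shortest route through its tasks. The benchmark is the best fixed assignment in hindsight. We determine, up to a constant factor and under a standard complexity assumption, how well an efficient algorithm can do. For any sequence of metrics of diameter at most one, each shared by all vehicles, we give a randomized polynomial-time algorithm whose expected cost is $O(\log\log R)$ times the benchmark plus $\mathrm{poly}(m,R)\sqrt T$ after $T$ rounds. Unless NP has randomized quasi-polynomial-time algorithms, the order $\log\log R$ cannot be improved, even for independent, identically distributed rounds in the Euclidean plane. On lines and trees a constant factor is achievable. Both algorithms rest on a rounding theorem of independent interest: a fractional cover of the tasks can be turned into an assignment, without looking at the metric, at a constant-factor loss in expected routing cost for every metric.

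# Chapter 1. Introduction

This chapter describes the problem, places it among earlier work and summarizes our results.

## 1.1 Motivation

A fleet must often divide its work before the geometry of that work is known. Aircraft are assigned to targets that move, and drivers are assigned to customers before travel times are observed. Once the assignment is made, each vehicle can plan its own route.

Godwin [1] was led to online convex optimization by this problem. He defined its regret [1, Eq. (7.27)] and proposed a heuristic in which vehicles quote prices for tasks. No guarantee is given for the heuristic, and the dissertation notes that its prices need not underestimate the true cost and that the problem falls outside the convex framework. We show that valid prices do lead to an efficient algorithm, and we identify the best factor that an efficient algorithm can reach.

## 1.2 Online Vehicle Routing

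Exponential weights over all $R^m$ assignments has sublinear regret [2], so the difficulty is computational. We measure an efficient algorithm by its *ratio*, the multiple of the benchmark against which it has sublinear regret.

Randomization is necessary. With one task, an adversary can always put the chosen vehicle at distance one from the task and the other vehicles at distance zero. Every deterministic algorithm, including the heuristic of [1], therefore has ratio at least $R$.

### 1.2.1 Related Work

For one known metric, auctions give a 2-approximation [3], and multi-depot tours have recently been approximated within $1+1/\sqrt2$ [4]. Fixing districts before demand is known has been studied in operations research [5, 6]. The choice of cluster centers that serve several metrics is studied in [7]. We know of no earlier polynomial-time guarantee or hardness result for the online problem of [1].

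Kalai and Vempala [8] and Kakade, Kalai and Ligett [9] convert offline algorithms into online ones when costs are linear. Our cost is not linear in the distances, because routes are optimized after the metric is revealed. Fotakis, Piliouras and Skoulakis [10] treat online clustering by learning a fractional solution and rounding it obliviously. We follow that pattern, but use two nested learners.

Allocation with monotone submodular costs contains set cover and has a logarithmic approximation threshold [11, 12]. Tree embeddings [13] make routing costs submodular at another logarithmic loss. These standard tools lead to a ratio of order $\log^2(m+R)$.

Bosman and Olver [14] obtain a doubly logarithmic approximation for offline inventory routing, where the metric is fixed. Our rounding shares their plan of discarding a constant fraction of the fractional cost in each iteration. We also borrow extreme sets from the theory of cuts [15], ball variables from Charikar and Panigrahy [16], threshold sets from Kleinberg and Tardos [17], and exponential weighting of centers as in [18]. Our lower bound adapts the recursive geometry of online Steiner tree lower bounds [19, 20] and uses recursive gap amplification in the spirit of [21].

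## 1.3 Contributions and Outline

- Chapter 2 defines the problem and collects standard tools.
- Chapter 3 rounds any fractional cover at constant loss without knowing the metric (Theorem 1). This gives a constant ratio for tree metrics (Theorem 2).
- Chapter 4 obtains ratio $O(\log\log R)$ for arbitrary shared metrics and any number of tasks (Theorem 3).
- Chapter 5 proves a matching lower bound in the plane, assuming NP has no randomized quasi-polynomial-time algorithms (Theorem 4).
- Chapter 6 discusses limitations and open questions.

# Chapter 2. Problem and Tools

This chapter fixes notation and records the known facts that we use.

## 2.1 The Online Problem

Let $V$ be a set of $m$ tasks and let $[R]=\{1,\dots,R\}$, with $R\ge4$, be a disjoint set of vehicles. Tasks and vehicles are both called *points*. A *metric* is a distance function on the points, with zero distances allowed. Let

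$$\mathcal X=\Big\{x\in[0,1]^{V\times[R]}:\ \sum_r x_{ir}=1\text{ for all }i\Big\},$$

and let $\mathbf Z$ be the set of its integral points, the *assignments*. For a metric $d$, let $g_d(z)$ be the sum over vehicles $r$ of the length of a shortest path that starts at $r$ and visits every task assigned to $r$.

**Definition 1 (Online Vehicle Routing).** *In round $t=1,\dots,T$ an algorithm chooses $z_t\in\mathbf Z$. It then observes a metric $d_t$ of diameter at most one and pays $g_t(z_t)$, where $g_t=g_{d_t}$. Put $\mathrm{OPT}=\min_{z\in\mathbf Z}\sum_t g_t(z)$. The algorithm has ratio $\alpha\ge1$ if, for some constant $\beta<1$ and every sequence of metrics fixed in advance,*

$$\mathbb E\sum_{t=1}^T g_t(z_t)\le\alpha\,\mathrm{OPT}+\mathrm{poly}(m,R)\,T^\beta .$$

*It is efficient if its expected running time is polynomial in $m$, $R$, $T$ and the input precision.*

The horizon $T$ is known. If vehicles must also compute their routes efficiently, doubling a minimum spanning tree multiplies our upper bounds by at most two.

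## 2.2 Cut Relaxation and Prices

Call $f:\mathbb R_+^N\to\mathbb R_+$ a *gauge* if it is nondecreasing, positively homogeneous and subadditive. A *price* for $f$ at $u$ is a vector $p\ge0$ with $p^\top u=f(u)$ and $p^\top u'\le f(u')$ for all $u'\ge0$.

Every gauge below is the value of a polynomial-size linear program $\min\{c^\top y:y\ge0,\ Ay\ge Mu\}$ with $c\ge0$ and $M\ge0$. Multiplying an optimal dual solution by $M^\top$ gives a price.

Let $\tau_d(S)$ be the minimum length of a tree on the points that contains $S$. A shortest route from $r$ through $S$ has length between $\tau_d(S\cup\{r\})$ and $2\tau_d(S\cup\{r\})$. For $v\in\mathbb R_+^V$ define

$$\varphi_d^r(v)=\min\big\{d^\top y:\ y\ge0,\ \ y(\delta(W))\ge v_i\ \text{ whenever } i\in W\cap V,\ r\notin W\big\}.$$

Here $y$ gives capacities to pairs of points, $W$ ranges over sets of points, and $\delta(W)$ is the set of pairs with exactly one end in $W$. This program has a polynomial-size flow formulation.

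**Lemma 1.** *The function $\varphi_d^r$ is a gauge, and for $S\subseteq V$ and $h\in[R]$,*

$$\varphi_d^r(\mathbf 1_S)\le\tau_d(S\cup\{r\})\le2\varphi_d^r(\mathbf 1_S),\qquad 
\varphi_d^h(v)\le\varphi_d^r(v)+\|v\|_\infty\, d(r,h).$$

The next lemma is a standard small-loss bound. It is proved in Appendix A.

**Lemma 2.** *Let $\mathcal P\subseteq[0,1]^N$ be a nonempty rational polytope with an efficient separation oracle. Let $f_1,f_2,\dots$ be at most $n$ gauges, each at most $G$ on every coordinate unit vector. There is an efficient deterministic algorithm $\mathrm{Learn}(\mathcal P,G,n)$ that chooses $u_t\in\mathcal P$, then receives a price for $f_t$ at $u_t$, and satisfies*

$$\sum_t f_t(u_t)\le2\min_{u\in\mathcal P}\sum_t f_t(u)+2GN+1 .$$

**Proof (Lemma 1).** Feasible capacities can be added and scaled, so $\varphi_d^r$ is a gauge. The first pair of inequalities is the classical integrality gap bound for the undirected Steiner cut relaxation [22]. For the last inequality, add capacity $\|v\|_\infty$ to the pair $\{r,h\}$. A set $W$ that avoids $h$ either avoids $r$ or is crossed by this pair. □

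# Chapter 3. Rounding Without the Metric

This chapter shows that routing costs escape the logarithmic loss of set cover.

## 3.1 Rounding a Fractional Cover

**Definition 2 (Cover).** *A cover is a finite list of edges. Each edge is a nonempty set $e\subseteq V$ with a vehicle $r_e$ and a weight $w_e>0$, and $\sum_{e\ni i}w_e\ge1$ for every task $i$. The cost of the cover in a metric $d$ is $\sum_e w_e\tau_d(e\cup\{r_e\})$.*

Random sampling of edges leaves some tasks uncovered. We let those tasks reach a sampled edge, called a *seed*, through the fractional capacity of the other edges.

---

**Algorithm 1** Round

**Require:** a cover, with all tasks and edges initially active.

For phases $p=1,2,\dots$, while an active task remains, put $c=2^{-p-2}$ and $\epsilon=c/60$. Using only active tasks and edges, do the following.

1. Start with $V'$ equal to the set of active tasks. Repeatedly remove from $V'$ an inclusion-minimal nonempty set $U\subseteq V'$ such that the edges meeting both $U$ and $V'\setminus U$ weigh less than $c$. The removed sets are the *pieces*.
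2. For each piece $U$, let $\partial U$ contain the edges that meet $U$ and a later piece. Let $I(U)$ contain the other edges that meet $U$. For $W\subseteq U$, let $\kappa_U(W)$ be the weight of the edges of $I(U)$ that meet both $W$ and $U\setminus W$.
3. Give each edge an independent exponential clock of rate $w_e$. If $w(\partial U)>c/2$, the seed of $U$ is the first edge of $\partial U$ to ring, provided it rings by time $6/c$. If $w(\partial U)\le c/2$, draw the seed from $I(U)$ in proportion to weight.
4. If $U$ has a seed $f$, *serve* each $v\in U$ such that $\kappa_U(W)\ge\epsilon$ whenever $v\in W\subseteq U\setminus f$. Assign these tasks to $r_f$.
5. Deactivate all served tasks. For every piece $U$, deactivate each edge of $I(U)$ that contains a served task of $U$.

---

### 3.1.1 Analysis

We state the results first. The key fact is that a random set which usually meets each side of every small cut is usually well connected to any given element.

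**Lemma 3.** *Let $\kappa$ be a nonnegative symmetric submodular function on the subsets of a finite set $U$, with $\kappa(\emptyset)=0$. Let $f$ be a random nonempty subset of $U$ such that $\Pr[f\cap W=\emptyset]\le b\,\kappa(W)$ for every nonempty $W\subseteq U$. Then for every $v\in U$ and $\epsilon>0$,*

$$\Pr\big[\text{some }X\text{ has } f\subseteq X\subseteq U\setminus\{v\}\text{ and }\kappa(X)<\epsilon\big]\le6b\epsilon .$$

**Theorem 1.** *Algorithm 1 runs in expected polynomial time. For every metric $d$, its output $z$ satisfies*

$$\mathbb E\,g_d(z)\le C_0\sum_e w_e\tau_d(e\cup\{r_e\}),\qquad C_0=4288 .$$

**Proof (Lemma 3).** Call $f$ *bad* if such an $X$ exists. Let $\mathcal Z$ be the family of inclusion-minimal nonempty sets $Z\subseteq U\setminus\{v\}$ with $\kappa(Z)<3\epsilon$. For $\mathcal A\subseteq\mathcal Z$ put

$$\rho(\mathcal A)=\min\Big\{\kappa(X):\ \bigcup\mathcal A\subseteq X\subseteq U\setminus\{v\}\Big\}.$$

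The function $\rho$ is nondecreasing and $\rho(\emptyset)=0$. Taking the union and intersection of two minimizers shows that it is submodular. Hence $F=\min(\rho,2\epsilon)$ has the same properties. Let $\mathcal Z_f$ consist of the members of $\mathcal Z$ that meet $f$. Each member of $\mathcal Z$ belongs to $\mathcal Z_f$ with probability at least $1-3b\epsilon$.

For a bad $f$, let $X$ minimize $\kappa$ subject to $f\subseteq X\subseteq U\setminus\{v\}$. Every $Z\in\mathcal Z_f$ lies in $X$. Otherwise minimality of $Z$ gives $\kappa(X\cap Z)\ge3\epsilon>\kappa(Z)$, and submodularity gives $\kappa(X\cup Z)<\kappa(X)$, a contradiction. Thus $F(\mathcal Z_f)<\epsilon$ for every bad $f$.

*Case 1: $\rho(\mathcal Z)\ge2\epsilon$.* List $\mathcal Z$ as $Z_1,Z_2,\dots$. By submodularity,

$$F(\mathcal Z_f)\ge\sum_{j:\,Z_j\in\mathcal Z_f}\big[F(\{Z_1,\dots,Z_j\})-F(\{Z_1,\dots,Z_{j-1}\})\big].$$

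Therefore $\mathbb E[2\epsilon-F(\mathcal Z_f)]\le6b\epsilon^2$, and Markov's inequality gives the claim.

*Case 2: $\rho(\mathcal Z)<2\epsilon$.* Fix $Y$ with $\bigcup\mathcal Z\subseteq Y\subseteq U\setminus\{v\}$ and $\kappa(Y)<2\epsilon$. For a bad $f$, symmetry and submodularity give $\kappa(X\setminus Y)\le\kappa(X)+\kappa(Y)<3\epsilon$. If $X\setminus Y$ were nonempty it would contain a member of $\mathcal Z$, which is impossible. So every bad $f$ misses the nonempty set $U\setminus Y$. This has probability at most $2b\epsilon$. □

**Proof (Theorem 1).** *Active tasks keep their weight.* Let $v\in U$ be unserved in some phase. Every active edge containing $v$ lies in $\partial U\cup I(U)$, and $w(\partial U)<c$.

If $U$ has no seed, no edge of $I(U)$ is deactivated. If it has a seed $f$, there is a set $W\subseteq U\setminus f$ with $v\in W$ and $\kappa_U(W)<\epsilon$. No task of $W$ is served, so every deactivated edge of $I(U)$ containing $v$ is counted by $\kappa_U(W)$.

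Thus $v$ loses weight less than $c+\epsilon$ in the phase. These losses sum to at most $61/240$, so every active task lies in active edges of total weight at least $1/2$. In particular, $w(I(U))\ge1/4$ for every piece.

*Edges disappear quickly.* By minimality of $U$, every nonempty proper subset $W$ of $U$ satisfies

$$\kappa_U(W)+w(\{e\in\partial U:e\cap W\ne\emptyset\})\ge c. \tag{3.1}$$

If $w(\partial U)\le c/2$, then (3.1) shows that all of $U$ is served.

Otherwise, (3.1) and $w(\partial U)<c$ show that the edges of $\partial U$ missing $W$ weigh at most $\kappa_U(W)$. The first edge to ring is distributed in proportion to weight, so Lemma 3 applies to its intersection with $U$, with $b=2/c$. The probability that it rings too late is at most $e^{-3}$. Each task of $U$ is therefore unserved with probability at most $1/5+e^{-3}<1/4$.

Every active edge contains an active task and belongs to $I(U)$ for exactly one piece. It survives the phase only if a fixed task of $e\cap U$ is unserved. Hence it is active in phase $p$ with probability at most $4^{1-p}$. The expected number of phases is thus logarithmic in the number of edges. Steps 1 and 4 require polynomially many hypergraph minimum cuts.

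*Cost.* Fix $d$. For each edge choose a tree of length $\tau_e=\tau_d(e\cup\{r_e\})$ containing $e\cup\{r_e\}$. We build capacities $y^r$ for each vehicle. In each phase:

- For each distinct seed $f$, add its tree to $y^{r_f}$ with capacity one.
- For each piece $U$ with seed $f$ and each $e\in I(U)$, add the tree of $e$ to $y^{r_f}$ with capacity $w_e/\epsilon$.

Suppose $v\in U$ is served with seed $f$, and let $W$ contain $v$ but not $r_f$. If $W$ meets $f$, the tree of $f$ crosses $\delta(W)$. Otherwise $\kappa_U(W\cap U)\ge\epsilon$, and the trees from $I(U)$ give $\delta(W)$ capacity at least one. Lemma 1 now yields $g_d(z)\le4\sum_r d^\top y^r$.

An active edge becomes a seed with probability at most $(6/c+4)w_e$, however many pieces share it. Its expected contribution in the phase is at most $(6/c+4+60/c)w_e\tau_e\le67w_e\tau_e/c$. Finally, $4\sum_{p\ge1}4^{1-p}\cdot67\cdot2^{p+2}=4288$. □

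## 3.2 Lines and Trees

A *tree metric* is obtained by placing the points at vertices of an edge-weighted tree. Points on a line are an example.

**Theorem 2.** *If every $d_t$ is a tree metric, with the tree allowed to change in each round, then an efficient algorithm has expected cost at most $2C_0(2\,\mathrm{OPT}+2mR+1)$.*

**Proof (Theorem 2).** Run $\mathrm{Learn}(\mathcal X,1,T)$ on $f_t(x)=\sum_r\varphi_{d_t}^r(x_{\cdot r})$. By Lemma 1, $f_t\le g_t$ on $\mathbf Z$. At the current $x$, apply Algorithm 1 to the sets $S_{r\theta}=\{i:x_{ir}>\theta\}$, with vehicle $r$ and weight $d\theta$ for $0<\theta<1$. Merging equal sets and omitting empty ones gives a finite cover.

Each edge of the tree separates a set $W$ of points from $r$, and feasible capacities satisfy $y(\delta(W))\ge\max_{i\in W\cap V}x_{ir}$. Multiply by the length of the tree edge and sum. This shows that $\varphi_{d_t}^r(x_{\cdot r})$ is at least the integral over $\theta$ of the length of the subtree spanning $S_{r\theta}\cup\{r\}$. Walking around that subtree shows that $\tau_{d_t}(S_{r\theta}\cup\{r\})$ is at most twice its length.

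The cover therefore costs at most $2f_t(x)$. Apply Theorem 1 and Lemma 2. □

# Chapter 4. An Algorithm for Arbitrary Metrics

In a general metric, the direct comparison of threshold sets with $\varphi$ loses a constant for each dyadic magnitude of the entries of $x$, and $\Theta(\log R)$ magnitudes matter. This chapter pools the flows of several vehicles at *hubs*, after which only $O(\log\log R)$ magnitudes matter. The right pooling depends on the metrics, so it must be learned as well. An outer learner updates $x$ between batches of rounds, and an inner learner chooses the pooling within each batch.

## 4.1 The Inner Problem

Put

$$L=\lceil\log_2(2R)\rceil,\qquad P=16(L+1),\qquad s=\lceil\log_2(256P)\rceil=O(\log\log R).$$

Fix $x\in\mathcal X$. A pair $(i,r)$ has *level* $k\in[L]$ if $2^{-k}<x_{ir}\le2^{1-k}$. For each task, the pairs with no level carry mass at most $R2^{-L}\le1/2$.

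The polytope $\mathcal P(x)$ has variables $u=(\xi,\eta,\lambda)$, all in $[0,1]$:

- $\xi_{ir0}$ is the share of $x_{ir}$ that is not pooled.
- $\xi_{irj}$, for $j\in[L]$, is the share carried by a $j$th copy of vehicle $r$.
- $\eta_{rjh}$ attaches that copy fractionally to a hub $h\in[R]$.
- $\lambda_{ih}$ describes a short fractional list of hubs for task $i$.

If $(i,r)$ has no level, all $\xi_{irj}$ are zero. The other constraints are

$$\sum_{j=0}^L\xi_{irj}\ge\tfrac12,\qquad \xi_{irj}=0\ \text{ for } j>\max(0,k-s),\qquad\text{if $(i,r)$ has level $k$}, \tag{4.1}$$

$$\sum_h\eta_{rjh}=1,\qquad \sum_h\lambda_{ih}\le P, \tag{4.2}$$

$$\sum_{j'=1}^{j}\xi_{irj'}\le\sum_h\min(\eta_{rjh},\lambda_{ih})\qquad\text{for all } i,\ r \text{ and } j\in[L]. \tag{4.3}$$

The right side of (4.3) is concave and piecewise linear, so $\mathcal P(x)$ is a polytope with an efficient separation oracle. It is nonempty because nothing has to be pooled. It has $N=mR(L+2)+R^2L$ coordinates.

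Let $X_{rj}\in\mathbb R_+^V$ have entries $x_{ir}\xi_{irj}$, and let $X_{r0}^k$ be the restriction of $X_{r0}$ to pairs of level $k$. The inner loss is

$$\ell_d(u)=\sum_{r}\sum_{k=1}^L\varphi_d^r(X_{r0}^k)+s\sum_r\sum_{j=1}^L\Big[\varphi_d^r(X_{rj})+2^{1-j-s}\sum_h\eta_{rjh}\,d(r,h)\Big]. \tag{4.4}$$

It is a gauge in $u$. When $d$ has diameter at most one, it is at most $s$ on coordinate unit vectors.

## 4.2 The Outer Problem

For a batch $\mathcal B$ of rounds, put $D=\sum_{t\in\mathcal B}d_t$ and $\Phi^r=\sum_{t\in\mathcal B}\varphi_{d_t}^r$. For a task $a$, let $V_{ra}=\{i\in V:D(r,i)\le D(r,a)\}$. Define the gauge

$$\psi_{\mathcal B}(x)=\min\Big\{\sum_{r,a}\big[\Phi^r(v^{ra})+y_{ra}D(r,a)\big]:\ \sum_a v^{ra}\ge x_{\cdot r},\ \ 0\le v^{ra}\le y_{ra}\mathbf 1_{V_{ra}}\Big\}. \tag{4.5}$$

This program separates over vehicles, so each vehicle can compute its own prices.

## 4.3 The Algorithm

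---

**Algorithm 2** Online routing with pooled prices

**Require:** $T$, with the rounds divided into consecutive batches of length $B=\lceil\sqrt T\rceil$ (the last may be shorter).

1. Start the outer learner $\mathrm{Learn}(\mathcal X,2B,B)$.
2. For each batch $\mathcal B$:
   1. Obtain $x$ from the outer learner and start a new inner learner $\mathrm{Learn}(\mathcal P(x),s,B)$.
   2. In each round $t\in\mathcal B$, obtain $u_t$ from the inner learner and build the cover of Lemma 4. Play the assignment returned by Algorithm 1. Then observe $d_t$ and give the inner learner a price for $\ell_{d_t}$ at $u_t$.
   3. Give the outer learner a price for $\psi_{\mathcal B}$ at $x$.

---

### 4.3.1 Analysis

Three lemmas connect the cover to the inner loss, the inner loss to the outer loss, and the outer loss to the benchmark.

**Lemma 4.** *From $x\in\mathcal X$ and $u\in\mathcal P(x)$ one can compute, in polynomial time, a cover whose cost is at most $512\,\ell_d(u)$ in every metric $d$.*

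**Lemma 5.** *For every $x\in\mathcal X$ and every batch,* $\ \min_{u\in\mathcal P(x)}\sum_{t\in\mathcal B}\ell_{d_t}(u)\le3s\,\psi_{\mathcal B}(x)$.

**Lemma 6.** *For $z\in\mathbf Z$ we have $\psi_{\mathcal B}(z)\le2\sum_{t\in\mathcal B}g_t(z)$. On coordinate unit vectors, $\psi_{\mathcal B}\le2|\mathcal B|$.*

**Theorem 3.** *Algorithm 2 is efficient. For every sequence of metrics of diameter at most one,*

$$\mathbb E\sum_{t=1}^T g_t(z_t)\le512\,C_0\,s\,\big(24\,\mathrm{OPT}+33N\lceil\sqrt T\rceil\big),$$

*where $s=O(\log\log R)$ and $N=O((m+R)R\log R)$.*

**Proof (Lemma 4).** Call a pair $(i,r)$ *direct* if $\xi_{ir0}\ge1/4$. We use two kinds of edges, omitting empty sets.

First, for each $r$ and $k$, take the set of tasks $i$ for which $(i,r)$ is direct and has level $k$. Give it vehicle $r$ and weight $2^{3-k}$.

Second, for a hub $h$ and $\theta\in(0,1)$, put

$$Y_{h\theta}=\sum_{(r,j):\ j\ge1,\ \eta_{rjh}>\theta}X_{rj}.$$

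Its entries are at most one by (4.2) and (4.3). For each $l\in[s]$, take the set $\{i:Y_{h\theta}(i)\ge2^{-l}\}$ with vehicle $h$ and weight $256\cdot2^{-l}\,d\theta$. As a function of $\theta$, $Y_{h\theta}$ has at most $RL+1$ constant pieces, so the list has polynomial size.

*Coverage.* Fix a task $i$. If its direct pairs carry mass at least $1/4$, the first kind of edge covers it, since $2^{3-k}\ge4x_{ir}$ at level $k$.

Otherwise, mass at least $1/4$ lies on pairs that have a level and are not direct. Each such pair has $\sum_{j\ge1}\xi_{irj}\ge1/4$ by (4.1). By (4.3),

$$\sum_{j\ge1}\xi_{irj}\sum_h\min(\eta_{rjh},\lambda_{ih})\ge\frac12\Big(\sum_{j\ge1}\xi_{irj}\Big)^2\ge\frac1{32}.$$

Multiplying by $x_{ir}$ and summing over $r$ gives

$$\sum_h\int_0^{\lambda_{ih}}Y_{h\theta}(i)\,d\theta\ge\frac1{128}.$$

For $y\in[0,1]$ we have $\sum_{l=1}^s2^{-l}\mathbf 1[y\ge2^{-l}]\ge y-2^{-s}$. By (4.2), the second kind of edge thus covers $i$ with weight at least $256(1/128-P2^{-s})\ge1$.

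*Cost.* On an edge of the first kind, $X_{r0}^k\ge2^{-k-2}$. By Lemma 1, its weighted cost is at most $64\varphi_d^r(X_{r0}^k)$. In the same way, the edges of the second kind cost at most $512s\sum_h\int_0^1\varphi_d^h(Y_{h\theta})\,d\theta$ in total.

For $j\ge1$, constraint (4.1) gives $\|X_{rj}\|_\infty\le2^{1-j-s}$. Hence, by Lemma 1,

$$\varphi_d^h(Y_{h\theta})\le\sum_{(r,j):\ j\ge1,\ \eta_{rjh}>\theta}\big[\varphi_d^r(X_{rj})+2^{1-j-s}d(r,h)\big].$$

Integrate over $\theta$, sum over $h$ and use $\sum_h\eta_{rjh}=1$. □

**Proof (Lemma 5).** Fix any $\Psi>\psi_{\mathcal B}(x)$. We construct $u\in\mathcal P(x)$ with total loss at most $3s\Psi$. Take an optimal solution of (4.5). By decreasing the vectors $v^{ra}$, we may assume $\sum_a v^{ra}=x_{\cdot r}$.

*Copies.* For $\sigma\ge0$ and $j\in[L]$ define

$$A_r(\sigma)=\sum_{a:\,D(r,a)>\sigma}y_{ra},\qquad \sigma_{rj}=\min\{\sigma\ge0:A_r(\sigma)\le2^{-j-1}\}.$$

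The radii $\sigma_{rj}$ are nondecreasing in $j$. If $\sigma<\sigma_{rj}$ then $2^{-j}<2A_r(\sigma)$. Summing a geometric series gives

$$\sum_{r,j}2^{-j}\sigma_{rj}\le4\sum_r\int_0^\infty A_r(\sigma)\,d\sigma\le4\Psi. \tag{4.6}$$

Let $v_{rj}$ be the sum of those $v^{ra}$ for which $j$ is the least index with $D(r,a)\le\sigma_{rj}$. It is supported on tasks within $D$-distance $\sigma_{rj}$ of $r$, and

$$\sum_{r,j}\Phi^r(v_{rj})\le\Psi. \tag{4.7}$$

If $(i,r)$ has level $k$, then

$$x_{ir}\ge\sum_{j\le k}v_{rj}(i)\ge x_{ir}-A_r(\sigma_{rk})\ge x_{ir}/2.$$

For such a pair set

$$\xi_{irj}=\frac{v_{rj}(i)}{x_{ir}}\quad(1\le j\le k-s),\qquad \xi_{ir0}=\sum_{\max(0,k-s)<j\le k}\frac{v_{rj}(i)}{x_{ir}},$$

and set all other entries of $\xi$ to zero. This satisfies (4.1).

*Hubs.* Let $\Sigma=\{2^n\Psi/R:\ n=0,\dots,2L+1\}$. By (4.6) and $R\le2^{L-1}$, its largest member is at least every $\sigma_{rj}$. Round $\sigma_{rj}$ up to $\bar\sigma_{rj}\in\Sigma$. Since $\bar\sigma_{rj}\le2\sigma_{rj}+\Psi/R$,

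$$\sum_{r,j}2^{-j}\bar\sigma_{rj}\le9\Psi. \tag{4.8}$$

For a point $a$ and $\sigma\in\Sigma$, let $\pi_{a,\sigma}$ be the probability distribution on vehicles with $\pi_{a,\sigma}(h)\propto e^{-D(a,h)/\sigma}$. It has two properties.

- If $D(i,r)\le\sigma$, the triangle inequality gives $\pi_{r,\sigma}\le e^2\pi_{i,\sigma}$.
- We have $\sum_h\pi_{r,\sigma}(h)D(r,h)\le\sigma\ln R$. Indeed, the entropy of $\pi_{r,\sigma}$ is at most $\ln R$. It equals the left side divided by $\sigma$ plus the logarithm of the normalizing sum, and that sum is at least one because $D(r,r)=0$.

Set

$$\eta_{rjh}=\pi_{r,\bar\sigma_{rj}}(h),\qquad\lambda_{ih}=\min\Big(1,\ 8\sum_{\sigma\in\Sigma}\pi_{i,\sigma}(h)\Big).$$

Then (4.2) holds because $8|\Sigma|=P$. The left side of (4.3) is at most one. If it is positive, then $D(i,r)\le\bar\sigma_{rj}$, so $\eta_{rjh}\le\lambda_{ih}$ for all $h$ and the right side equals one. Thus $u\in\mathcal P(x)$.

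*Loss.* Sum (4.4) over the batch. We have $X_{r0}^k\le\sum_{\max(0,k-s)<j\le k}v_{rj}$, and each $j$ occurs for at most $s$ values of $k$. By (4.7), the first sum contributes at most $s\Psi$. Since $X_{rj}\le v_{rj}$, the pooled $\varphi$ terms also contribute at most $s\Psi$. By (4.8), the hub terms contribute at most $s\,2^{1-s}\cdot9\Psi\ln R\le s\Psi$. □

**Proof (Lemma 6).** If vehicle $r$ receives $S\ne\emptyset$, let $a\in S$ be farthest from $r$ in $D$. Take $v^{ra}=\mathbf 1_S$ and $y_{ra}=1$. Both $\Phi^r(\mathbf 1_S)$ and $D(r,a)$ are at most the routing cost of $r$ over the batch. The same choice with $S=\{i\}$ proves the second claim. □

**Proof (Theorem 3).** The points $x$ and $u_t$ depend only on the metrics. By Theorem 1 and Lemma 4, $\mathbb E\,g_t(z_t)\le512C_0\ell_{d_t}(u_t)$. Lemmas 2 and 5 bound the inner loss of a batch with outer point $x_{\mathcal B}$ by $6s\psi_{\mathcal B}(x_{\mathcal B})+3sN$. There are at most $B$ batches, so Lemmas 2 and 6 give

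$$\sum_{\mathcal B}\psi_{\mathcal B}(x_{\mathcal B})\le4\,\mathrm{OPT}+4BmR+1\le4\,\mathrm{OPT}+5BN.$$

Combining these inequalities proves the bound. Every program and cover involved has polynomial size. □

# Chapter 5. A Matching Lower Bound in the Plane

This chapter amplifies a constant gap twice. A planar gadget of depth $q$ hides a set that is cheap to visit by a factor of order $q$, but which contains only a fraction of order $q3^{-q}$ of the points. A product of about $3^q$ gadgets then passes this saving to almost every task. The instance is doubly exponential in $q$, which accounts for the threshold.

We start from the following standard consequence of the PCP theorem [23] and Schaefer's clause-by-clause reduction [24].

**Lemma 7 (Gap One-in-Three).** *There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish the following cases, given a list of $\nu$ three-element sets of variables.*

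- *YES: some set $J$ of variables meets every triple exactly once.*
- *NO: every set $J$ fails to do so for at least a fraction $\gamma$ of the triples.*

We assume that every variable occurs in some triple. For a finite set $Y$ in the plane, let $\mathrm{st}(Y)$ be the minimum length of a connected union of segments containing $Y$.

## 5.1 A Planar Gadget

Fix an integer $q\ge3$. A *node* of depth $k$, for $0\le k<q$, is a sequence $((a_1,j_1),\dots,(a_k,j_k))$ of columns $a_i\in[2q]$ and variables $j_i$. Its children extend it by one pair.

Every node of depth less than $q-1$ independently draws two independent uniform triples. One is for its left half, columns $1,\dots,q$, and the other is for its right half. The child $(a,j)$ is *drawn* if $j$ belongs to the triple for column $a$.

The root is *placed* in the unit square. Suppose $u$ is placed in a square of side $\sigma_u=(2q)^{-k}$. Divide its central horizontal strip of height $3\sigma_u/(2q)$ into three rows and $2q$ columns of squares. Each drawn child $(a,j)$ is placed in column $a$, in the row given by the position of $j$ in its triple.

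A placed node is located at the center of its square. Every other node is located at $o$, the midpoint of the left side of the unit square.

The *mass* of $u$ is $\mu(u)=\sigma_u\Pr[u\text{ is placed}]$. Depth $k$ has total mass $3^k$, so the total mass is $M=(3^q-1)/2$.

To make masses equal, put $\Lambda=2(2q\nu)^{q-1}$ and give each node $\Lambda\mu(u)$ *tokens*. This is an integer and is at least two. There are $K=M\Lambda$ tokens in all. Independently for each node, one uniformly chosen token is put at the location of the node, and its other tokens are put at $o$. We identify nodes and tokens with their locations when writing $\mathrm{st}$.

### 5.1.1 Analysis

Put $c_0=\gamma^3/256$.

**Lemma 8.** *In the NO case, every set $S$ of nodes satisfies $\mathbb E\,\mathrm{st}(S\cup\{o\})\ge c_0\mu(S)$.*

**Lemma 9.** *In the YES case, there is a set $X^*$ of $(q/M)K$ tokens that always lies on a path of length at most $3$. In the NO case, every set $X$ of at least two tokens satisfies $\mathbb E\,\mathrm{st}(X)\ge c_0M|X|/(4K)$.*

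**Proof (Lemma 8).** The horizontal projection $I_u$ of the square of $u$ depends only on its columns, so it is defined whether or not $u$ is placed.

We define *shadows* $A_u\subseteq I_u$ from the deepest nodes upward. Let $A'_u$ be the union of the shadows of the drawn children of $u$. *Mark* $u$ if $u\in S$ and $A'_u$ leaves at least a fraction $\gamma/4$ of each half of $I_u$ uncovered. Put $A_u=I_u$ if $u$ is marked, and $A_u=A'_u$ otherwise. These objects depend only on the triples at $u$ and its descendants. Let $W$ be the sum of $\sigma_u$ over placed marked nodes.

*Marked nodes force length.* For a placed marked node $u$, let $\Omega_u$ be the interior of its square minus the closed squares of its placed marked proper descendants. These regions are pairwise disjoint.

A connected network containing $S\cup\{o\}$ has a path from the center of the square to its boundary. Stop the path when it first reaches the boundary.

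- If it stops on the left or right side, its horizontal projection covers half of $I_u$. Its interior points with abscissa outside $A'_u$ lie in $\Omega_u$ and have length at least $\gamma\sigma_u/8$.
- If it stops on the top or bottom, its part outside the central strip has length at least $\sigma_u/2-3\sigma_u/(4q)\ge\sigma_u/4$. Apart from the endpoint, this part lies in $\Omega_u$.

Hence

$$\mathrm{st}(S\cup\{o\})\ge\gamma W/8. \tag{5.1}$$

*Overlaps force marked nodes.* Let $b_u$ be the measure of the part of $I_u$ covered by the shadows of at least two drawn children. For a fixed abscissa $p$, the placed nodes with $p\in A_u$ form a rooted tree, possibly empty, whose leaves are marked. A tree has no more branching nodes than leaves. Integrating over $p$ gives $\sum_{u\text{ placed}}b_u\le W$.

Placement of $u$ depends only on the triples at its proper ancestors. Therefore

$$2\,\mathbb EW\ge\sum_{u\in S}\Pr[u\text{ is placed}]\,\big(\sigma_u\Pr[u\text{ is marked}]+\mathbb E\,b_u\big). \tag{5.2}$$

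*Every node of $S$ contributes.* A node of $S$ at depth $q-1$ is always marked. Consider any other $u\in S$ and an abscissa $p$ interior to one of its columns $a$. Let $J_p$ be the set of variables $j$ for which the shadow of the child $(a,j)$ contains $p$. This set is independent of the triples at $u$. By the NO assumption, with probability at least $\gamma$ the number of drawn children covering $p$ differs from one.

In each half, the expected uncovered fraction and the expected multiply covered fraction thus sum to at least $\gamma$. If the second is at least $\gamma/2$ in either half, then $\mathbb E\,b_u\ge\gamma\sigma_u/4$.

Otherwise, in each half the uncovered fraction has mean at least $\gamma/2$, so it is at least $\gamma/4$ with probability at least $\gamma/4$. The two halves are independent, so $u$ is marked with probability at least $\gamma^2/16$.

In every case the bracket in (5.2) is at least $\gamma^2\sigma_u/16$. Hence $\mathbb EW\ge\gamma^2\mu(S)/32$, and (5.1) completes the proof. □

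**Proof (Lemma 9).** In the YES case, let $S^*$ consist of the nodes all of whose variables lie in $J$, and let $X^*$ be the set of their tokens. A placed node of $S^*$ of depth less than $q-1$ has exactly one row of children in $S^*$ in each half. Each depth of $S^*$ therefore has mass one, and $|X^*|=q\Lambda$.

For a placed node of $S^*$, we join the midpoints of the left and right sides of its square by a path through all placed nodes of $S^*$ in its subtree. At the last depth a straight segment suffices. At other depths, concatenate the paths of the $2q$ selected children. Four vertical moves, each of length at most $\sigma_u/(2q)$, connect these paths to the two endpoints and the center. The path for the root starts at $o$ and has length at most $1+4(q-1)/(2q)\le3$.

In the NO case, fix a token of $X$. With probability at least $1/2$ it is not the chosen token of its node, and so lies at $o$. Condition on this event. Let $S$ be the set of nodes whose chosen token is in $X$. This set is independent of the triples.

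Each other token of $X$, belonging to a node $u$, is chosen with conditional probability at least $1/(\Lambda\mu(u))$. The conditional mean of $\mu(S)$ is thus at least $(|X|-1)/\Lambda\ge|X|/(2\Lambda)$. Apply Lemma 8 and $\Lambda=K/M$. □

## 5.2 The Routing Instance

The tasks are all sequences of $M$ tokens. Each task has a companion vehicle, so $m=R=K^M$. A round is generated by choosing a *type* $l$ uniformly from $\{1,\dots,M+1\}$.

- If $l\le M$, sample the gadget and scale it by $K^{1-l}$. Put each task and its companion at the location of the task's $l$th token.
- If $l=M+1$, put all tasks at one location and all vehicles at another, at distance $MK^{-M}$.

The diameter is at most $\sqrt2$. We halve all distances before giving them to an algorithm, which does not affect its ratio. Let $\hat g(z)\le g(z)$ be the sum over vehicles of the minimum spanning tree length of the vehicle and its tasks. This quantity can be computed efficiently.

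### 5.2.1 Analysis

**Lemma 10.** *In the YES case, some assignment has $\mathbb E\,g(z)\le11/q$. In the NO case, every assignment has $\mathbb E\,\hat g(z)\ge c_0/8$.*

**Theorem 4.** *There is a constant $c>0$ such that no efficient algorithm has ratio $c\log\log R$ for all sufficiently large $R$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. No efficient algorithm has constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold even when $m=R$ and the rounds are independent, identically distributed configurations in the Euclidean plane.*

**Proof (Lemma 10).** We add the expected costs over the $M+1$ types and divide by $M+1$ at the end.

*YES case.* Put $\delta=q/M$. For each task, find the first index $l$ at which its token belongs to $X^*$. Group the tasks that have the same $l$ and the same first $l-1$ tokens. Assign each group to the companion of one of its members. There are $((1-\delta)K)^{l-1}$ groups of index $l$.

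Such a group has the following costs.

- Types before $l$ cost zero.
- Type $l$ costs at most $6K^{1-l}$, by Lemma 9.
- A type $l'$ with $l<l'\le M$ has at most $K$ locations and costs at most $\sqrt2K^{2-l'}$. These costs sum to at most $3K^{1-l}$.
- The last type costs $MK^{-M}\le K^{1-l}$.

All groups together therefore cost at most $10\sum_{l\ge1}(1-\delta)^{l-1}=10M/q$. Assign each remaining task to its own companion. These tasks cost $(1-\delta)^MM\le Me^{-q}\le M/q$ in total.

*NO case.* Let $S$ be the nonempty set of tasks of some vehicle. If $|S|=1$, the last type costs $MK^{-M}$. Otherwise, let $l$ be the first index at which members of $S$ differ, and let $X$ be the set of their $l$th tokens. Then $|X|\ge2$ and $|S|\le|X|K^{M-l}$. By Lemma 9, the expected tree length in type $l$ is at least

$$K^{1-l}\,\frac{c_0M|X|}{4K}\ge\frac{c_0M}{4}\cdot\frac{|S|}{K^M}.$$

Summing over vehicles gives at least $c_0M/4$. □

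**Proof (Theorem 4).** Suppose an efficient algorithm has ratio $\alpha\le c_0q/600$ on instances of the size just constructed. Run it on $T$ independent rounds and compute

$$H=\frac1T\sum_t\hat g_t(z_t).$$

Choose $T$ polynomial in $R$ and large enough that the additive term of Definition 1, in the original units, is at most $T/q$.

In the YES case, Lemma 10 gives $\mathbb EH\le(11\alpha+1)/q\le12\alpha/q$. By Markov's inequality, $\Pr[H\ge c_0/16]\le0.32$.

In the NO case, $z_t$ is chosen before round $t$ is sampled. Each term $\hat g_t(z_t)$ therefore has conditional mean at least $c_0/8$, and it lies in $[0,2m]$. For $T$ at least a large constant times $m^2$, Azuma's inequality gives $\Pr[H\ge c_0/16]\ge0.99$.

We stop the simulation if it exceeds a large constant multiple of its expected time bound. This decides the problem of Lemma 7 with bounded error in time polynomial in $R$.

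If $\alpha$ is constant, take $q$ constant. Then $R=K^M$ is polynomial in $\nu$, which proves the second claim.

For the first claim, take $q=\lceil\log_2\log_2\nu\rceil$. Then

$$\log R=M\log K=O\big(3^q\,q\log(q\nu)\big)=(\log\nu)^{O(1)},$$

so $\log\log R=O(q)$. A sufficiently small $c$ ensures $c\log\log R\le c_0q/600$. □

# Chapter 6. Conclusions

For uncapacitated vehicles that share a changing metric, the best ratio of an efficient online routing algorithm is $\Theta(\log\log R)$, provided NP has no randomized quasi-polynomial-time algorithms. Under that assumption, the plane is as hard as an arbitrary metric up to constants, and independent rounds are as hard as adversarial ones. Lines and trees admit a constant ratio.

## 6.1 Further Work

Our constants are very large and the linear programs are not designed for real-time use. A practical method with a comparable guarantee remains to be found.

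The rounding argument needs all vehicles to see the same metric and every task to be present in every round, because one task may connect to a seed through another. Absent tasks, capacities and the makespan objective are not covered. We also do not know whether ratio one is efficiently achievable on the line, or whether the additive term of Theorem 3 can be made independent of $T$, as it is in Theorem 2.

# Appendix A. Technical Lemma

The learner of Lemma 2 is follow-the-regularized-leader with the unnormalized entropy.

**Proof (Lemma 2).** Discard the coordinates that vanish on all of $\mathcal P$. Let $p_t$ be the price received in round $t$. Its entries lie in $[0,G]$. Put

$$F_t(u)=\frac1G\sum_{t'\le t}p_{t'}^\top u+\sum_j(u_j\ln u_j-u_j),$$

and let $\bar u_t$ minimize $F_{t-1}$ over $\mathcal P$. Its coordinates are positive.

The learner plays a point $u_t\in\mathcal P$ with $\|u_t-\bar u_t\|_1\le1/(Gn)$. Because $F_{t-1}$ is 1-strongly convex on the unit cube, the ellipsoid method finds such a point in polynomial time [25].

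First-order optimality of $\bar u_t$ gives, for $u\in\mathcal P$,

$$F_t(u)\ge F_{t-1}(\bar u_t)+\sum_j\Big[\frac{p_{tj}u_j}{G}+u_j\ln\frac{u_j}{\bar u_{tj}}-u_j+\bar u_{tj}\Big].$$

Minimizing each bracket over $u_j\ge0$ yields

$$\min_{\mathcal P}F_t-\min_{\mathcal P}F_{t-1}\ge\sum_j\bar u_{tj}\big(1-e^{-p_{tj}/G}\big)\ge\frac{p_t^\top\bar u_t}{2G}.$$

Sum over $t$ and use $-N\le F_0\le0$. For every $u\in\mathcal P$,

$$\sum_t p_t^\top\bar u_t\le2\sum_t p_t^\top u+2GN\le2\sum_t f_t(u)+2GN.$$

Finally, $f_t(u_t)=p_t^\top u_t\le p_t^\top\bar u_t+1/n$. □
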